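# THE JOLY TOPOLOGY AND THE MOSCO-BEER TOPOLOGY WITHOUT COMPACTNESS

Claude

*Autonomous unpublished manuscript*

Let $X$, $Y$ be normed spaces in metric duality, one of them complete. We show that the Joly topology on the closed proper convex functions on $X$ is the slice topology if and only if the pairing satisfies the minimax equality on bounded weakly closed convex sets. It is the Mosco-Beer topology built on these sets if and only if, moreover, $X$ has Šmulian's countable intersection property. The theorem of Azé and Penot is the case $X=Y^*$. When both spaces are complete, the minimax equality forces that intersection property on one of them. Projectional skeletons provide pairs, neither space being the dual of the other, for which the theorem of Azé and Penot holds with closed countably compact sets in place of compact sets.

## 1. INTRODUCTION AND NOTATIONS

Mosco [**16**] proved that the Legendre-Fenchel transform preserves his convergence in reflexive Banach spaces, and Beer [**4**] gave the result a topological form. Beer and Borwein [**7**] showed that reflexivity is needed. The topology of Joly [**12**] makes the transform bicontinuous for every pair $(X,Y)$ of normed spaces in duality, but it is defined through conjugates, and one would like to read it on the functions themselves. Azé and Penot [**3**, Theorem 2.1], extending a result of Beer and Pai [**8**], identified it with the dual Mosco-Beer topology when $X=Y^*$. When $Y=X^*$ it is the slice topology of Beer [**5**, **6**]; see also [**2**]. To our knowledge no identification is known outside these two cases, in each of which one of the unit balls is compact. Recent work on the duality of variational convergences, such as [**10**], also deals with a space and its dual.

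Here we determine all the pairs with a complete member for which the identifications hold (Theorems 2.1 and 2.2). The compactness is replaced by a minimax equality, which is also necessary. For pairs of Banach spaces we then show that this equality forces a trace of compactness on one of the two sides, at every regular cardinal (Theorem 3.1). Consequently the Joly topology of such a pair is the slice topology only if, on one of the two sides, it is of Mosco-Beer type. Finally we show that the conditions hold for a large class of pairs in which neither ball is compact (Theorems 4.1 and 4.2). The simplest one consists of $\ell_1(\omega_1)$ and the bounded functions on $\omega_1$ with countable support.

Throughout, $X$ and $Y$ are real normed spaces in *metric duality*: the pairing embeds $X$ isometrically in $Y^*$ and $Y$ isometrically in $X^*$. Isomorphic embeddings reduce to this case by renorming. The closed unit ball $B_X$ is $w^*$-dense in $B_{Y^*}$ by the bipolar theorem. We give $X\times\mathbb R$ the maximum norm and $Y\times\mathbb R$ the sum norm, so that they are again in metric duality.

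The letter $\sigma$ stands for the weak topology of the pair at hand, and $\operatorname{cl}$ for the $\sigma$-closure. We write $\mathcal B(X)$ for the family of nonempty bounded $\sigma$-closed convex subsets of $X$. For $A,K\subset X$ we set
$$\operatorname{gap}(A,K)=\inf\{\|a-k\|:a\in A,\ k\in K\},\qquad h_A(y)=\sup_{x\in A}\langle x,y\rangle,\qquad A^\circ=\{h_A\leqslant1\},$$
and $i_A$ is the indicator function of $A$. The set of proper convex $\sigma$-lower semicontinuous functions on $X$ is $\Gamma_Y(X)$, the epigraph of $f$ is $E(f)$, and $\mathcal L(f)=f^*\in\Gamma_X(Y)$ is its conjugate. All notions are also used with $X$ and $Y$ exchanged.

DEFINITION 1.1: Let $\tau^-$ be the topology on $\Gamma_Y(X)$ generated by the sets $\{f:E(f)\cap U\neq\emptyset\}$, with $U$ norm open in $X\times\mathbb R$. We enlarge it in four ways.

(a) The *Joly topology* $\tau_J$ is obtained by adding the sets $\{f:\inf_Vf^*<s\}$, with $V$ norm open in $Y$ and $s\in\mathbb R$.

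(b) The *Mosco-Beer topology* $\tau_M$ is obtained by adding the sets $\{f:E(f)\cap K=\emptyset\}$, with $K$ compact for $\sigma$.

(c) The *bounded Mosco-Beer topology* $\tau_b$ is obtained by adding the sets $\{f:E(f)\cap K=\emptyset\}$, with $K\in\mathcal B(X\times\mathbb R)$.

(d) The *slice topology* $\tau_S$ is obtained by adding the sets $\{f:\operatorname{gap}(E(f),K)>0\}$, with $K\in\mathcal B(X\times\mathbb R)$.

The transform $\mathcal L$ is a homeomorphism for the Joly topologies. If $X=Y^*$, then $\tau_M$ is the topology $\tau_M^*$ of [**3**], and it equals $\tau_b$. Indeed, the members of $\mathcal B(X\times\mathbb R)$ are then compact, and a compact set missing $E(f)$ is covered by finitely many of them which miss $E(f)$.

The next observation shows that the compact sets must be given up in any extension of the theorem of Azé and Penot. For $Y=X^*$ compare [**7**] and [**3**, Corollary 2.1].

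**Proposition 1.1.** *If $\tau_J=\tau_M$ on $\Gamma_Y(X)$, then $X=Y^*$.*

PROOF: Suppose $\eta\in B_{Y^*}\setminus X$, and let $(x_j)$ be a net in $B_X$ with $w^*$-limit $\eta$. Let $f_j=i_{[0,x_j]}$ and $f=i_{\{0\}}$, so that $E(f_j)\supset E(f)$. If a compact set $K\subset X\times\mathbb R$ meets $E(f_j)$ frequently, it contains a point $(t\eta,r)$ with $t,r\geqslant0$. Then $t=0$ and $K$ meets $E(f)$. Hence $f_j\to f$ for $\tau_M$.

Choose $y_0$ with $\langle\eta,y_0\rangle=3$. Eventually $f_j^*>1$ on $y_0+B_Y$, while $f^*=0$. So there is no convergence for $\tau_J$. ∎

DEFINITION 1.2: We call $(X,Y)$ a *minimax pair* if
$$\inf_{x\in C}\,\sup_{y\in P}\,\langle x,y\rangle=\sup_{y\in P}\,\inf_{x\in C}\,\langle x,y\rangle\qquad\text{for all }C\in\mathcal B(X),\ P\in\mathcal B(Y).\tag{1}$$

Replacing $C$ by $-C$ shows that the condition is symmetric in $X$ and $Y$. Kneser's theorem [**14**] gives the equality in (1) for nonempty convex sets as soon as one of them is $\sigma$-compact, and the outer extremum over the compact set is then attained. Thus $(X,X^*)$ and $(Y^*,Y)$ are minimax pairs. It matters that both sets in (1) are $\sigma$-closed: Simons [**18**] showed that the minimax equality against arbitrary bounded convex sets of functionals characterises weak compactness.

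DEFINITION 1.3: Let $\kappa$ be an infinite regular cardinal. A *$\kappa$-chain* in $X$ is a decreasing family $(C_\alpha)_{\alpha<\kappa}$ in $\mathcal B(X)$. We say that $X$ has *property $(I_\kappa)$* if every $\kappa$-chain has nonempty intersection.

Property $(I_\omega)$ is Šmulian's condition, taken here for the topology $\sigma$.

## 2. IDENTIFICATION OF THE JOLY TOPOLOGY

We first turn (1) into a separation theorem.

**Lemma 2.1.** *If $(X,Y)$ is a minimax pair, so is $(X\times\mathbb R,Y\times\mathbb R)$.*

PROOF: Let $C\in\mathcal B(X\times\mathbb R)$ and $P\in\mathcal B(Y\times\mathbb R)$, and let $v^+\geqslant v^-$ be the left and right sides of (1). By Kneser's theorem there is a point $(\eta,r_0)$ in the $w^*$-closure of $C$ in $Y^*\times\mathbb R$ which is at most $v^-$ on $P$. Likewise there is a point $(\varphi,t_0)$ in the $w^*$-closure of $P$ in $X^*\times\mathbb R$ which is at least $v^+$ on $C$. For $\varepsilon>0$ these points also lie in the $w^*$-closures of
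$$C_\varepsilon=\{(x,r)\in C:|r-r_0|\leqslant\varepsilon\},\qquad P_\varepsilon=\{(y,t)\in P:|t-t_0|\leqslant\varepsilon\}.$$
So the left side of (1) for $C_\varepsilon,P_\varepsilon$ is at least $v^+$, and the right side is at most $v^-$.

The projections of $C_\varepsilon$ and $P_\varepsilon$ belong to $\mathcal B(X)$ and $\mathcal B(Y)$, since one projects along a compact interval. On $C_\varepsilon\times P_\varepsilon$ we have $|rt-r_0t_0|\leqslant\delta:=\varepsilon(|r_0|+|t_0|+\varepsilon)$. Applying (1) to the projections gives $v^+-\delta\leqslant v^-+\delta$. Let $\varepsilon\to0$. ∎

**Lemma 2.2.** *Let $(X,Y)$ be a minimax pair and let $A,K\in\mathcal B(X)$.*

(a) $\operatorname{gap}(A,K)=\sup_{y\in B_Y}\big(\inf_{x\in A}\langle x,y\rangle-h_K(y)\big)$.

(b) *Each of the sets $A+K$ and $\operatorname{conv}(A\cup K)$ is norm dense in its $\sigma$-closure.*

PROOF: (a) The inequality $\geqslant$ is clear, and it suffices to treat the case of a positive gap. Let $0<\delta<\operatorname{gap}(A,K)$, and translate so that $0\in K$.

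Applying (1) to $x-K$ and $B_Y$ gives $d(x,K)=\sup_{y\in B_Y}(\langle x,y\rangle-h_K(y))$. Hence $U=\{x:d(x,K)\leqslant\delta\}$ belongs to $\mathcal B(X)$. It contains $\delta B_X$, so $U^\circ\in\mathcal B(Y)$, and $h_{U^\circ}$ is the gauge of $U$. Since $U$ is bounded and $\operatorname{gap}(A,U)>0$, we have $\inf_Ah_{U^\circ}>1$. By (1) there is $y\in U^\circ$ such that
$$\inf_{x\in A}\langle x,y\rangle>1\geqslant h_U(y)\geqslant h_K(y)+\delta\|y\|.$$
It remains to divide by $\|y\|$.

(b) If $z\in\operatorname{cl}(A+K)$, then (a) gives $\operatorname{gap}(z-A,K)=0$. If $z\in\operatorname{cl}\operatorname{conv}(A\cup K)$, take a net of convex combinations converging to $z$ whose coefficients converge. As the sets are bounded, $z\in\operatorname{cl}((1-s)A+sK)$ for some $s\in[0,1]$, and the first case applies. ∎

Epigraphs are unbounded. To reach them we use a successive approximation of the kind found in the open mapping theorem.

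**Lemma 2.3.** *Let $(X,Y)$ be a minimax pair with $X$ or $Y$ complete. Let $E\subset X$ be nonempty, convex and $\sigma$-closed, and let $K\in\mathcal B(X)$. If $\operatorname{gap}(E,K)>0$, there is $y\in Y$ with $h_E(y)<\inf_{x\in K}\langle x,y\rangle$.*

PROOF: Call this statement $(S_X)$, and consider the following one.

$(A_X)$ *If $E\subset X$ is convex and $\sigma$-closed, $0\in E$, $R>0$ and $w\in(E\cap RB_X)^\circ$, there is $w'\in E^\circ$ with $\|w'-w\|\leqslant2/R$.*

For such $E$, $R$ and $w$, since $h_{E^\circ}$ is the gauge of $E$, we have
$$\langle x,w\rangle\leqslant\max\big(h_{E^\circ}(x),\|x\|/R\big)\qquad(x\in X).\tag{2}$$

*If $Y$ is complete, then $(A_X)$ holds.* Let $C=E\cap4RB_X$ and $P=w+R^{-1}B_Y$. For $x\in C$, (2) gives
$$\inf_{y\in P}\langle x,y\rangle=\langle x,w\rangle-\|x\|/R\leqslant1.$$
By the minimax equality, for each $\theta>1$ there is $v\in P$ with $h_C(v)\leqslant\theta$. If $\theta$ is close to $1$, then $w_1=v/\theta$ belongs to $C^\circ$ and $\|w_1-w\|\leqslant3/(2R)$. Iterating, we obtain $w_k\in(E\cap4^kRB_X)^\circ$ with $\|w_{k+1}-w_k\|\leqslant3/(2\cdot4^kR)$. The limit $w'$ is as required.

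*$(A_X)$ implies $(S_X)$.* We may assume that $0\in E$. Let $0<\delta<\operatorname{gap}(E,K)$, $b=\sup_{x\in K}\|x\|$ and $R>4b^2/\delta$. Lemma 2.2 gives $w\in B_Y$ such that
$$0\leqslant m:=h_{E\cap RB_X}(w)\leqslant\inf_{x\in K}\langle x,w\rangle-\delta.$$
Put $\mu=m+\delta/2\in(0,b]$. Applying $(A_X)$ to $w/\mu$, we find $y$ with $h_E(y)\leqslant\mu$ and $\|y-w\|\leqslant2b/R$. Then
$$\inf_{x\in K}\langle x,y\rangle\geqslant\mu+\delta/2-2b^2/R>\mu.$$

*$(S_X)$ implies $(A_Y)$.* Let $E\subset Y$, $R>0$ and $w\in X$ be as in $(A_Y)$. If $d(w,E^\circ)>1/R$, then $(S_X)$ applied to $E^\circ$ and $w+R^{-1}B_X$ gives $y$ with $h_{E^\circ}(y)<\langle w,y\rangle-\|y\|/R$. This contradicts (2), written for the pair $(Y,X)$.

By symmetry $(A_Y)$ implies $(S_Y)$. So completeness of $Y$ gives both $(S_X)$ and $(S_Y)$, and so does completeness of $X$. ∎

**Corollary 2.1.** *Let $(X,Y)$ be a minimax pair with $X$ or $Y$ complete. If $f\in\Gamma_Y(X)$, $K\in\mathcal B(X\times\mathbb R)$ and $\operatorname{gap}(E(f),K)>0$, there is $y\in Y$ such that*
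$$f^*(y)<\inf_{(x,r)\in K}\big(\langle x,y\rangle-r\big).\tag{3}$$

PROOF: Lemmas 2.1 and 2.3 give a strongly separating functional $(y,-\beta)$, and necessarily $\beta\geqslant0$. Since $K$ is bounded, we may add a small positive multiple of $(y_1,-1)$, where $y_1\in\operatorname{dom}f^*$. So we may assume that $\beta>0$, and then that $\beta=1$. ∎

**Theorem 2.1.** *Let $X$, $Y$ be normed spaces in metric duality, one of them complete. The following assertions are equivalent.*

(a) *$(X,Y)$ is a minimax pair.*

(b) *$\tau_J=\tau_S$ on $\Gamma_Y(X)$.*

(c) *$\mathcal L$ is a homeomorphism from $(\Gamma_Y(X),\tau_S)$ onto $(\Gamma_X(Y),\tau_S)$.*

(d) *The conjugation from $(\Gamma_X(Y),\tau_S)$ to $(\Gamma_Y(X),\tau_S)$ is continuous.*

PROOF: Assume (a). We first show that $\tau_S\subset\tau_J$. Suppose $\operatorname{gap}(E(f),K)>0$, and let $y_0$ satisfy (3). Since $K$ is bounded, there are $s>f^*(y_0)$, $\delta>0$ and an open ball $V$ about $y_0$ such that $\langle x,y\rangle-r>s+\delta$ for all $y\in V$ and $(x,r)\in K$. If $g^*(y)<s$ for some $y\in V$, then $\langle x,y\rangle-r<s$ on $E(g)$, so $\operatorname{gap}(E(g),K)>0$. Such functions $g$ form a $\tau_J$-neighbourhood of $f$.

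For the opposite inclusion we adapt the construction of [**8**] and [**3**]. Let $f^*(y_0)<t<s$ and $\varepsilon>0$. Choose $x_0\in\operatorname{dom}f$ and numbers
$$b>\|x_0\|,\qquad c>f(x_0)-\langle x_0,y_0\rangle+t,\qquad R>b+c/\varepsilon.$$
Note that $c>0$. Put
$$U=\{(x,r):\|x\|<b,\ r<\langle x,y_0\rangle-t+c\},\qquad K=\{(x,\langle x,y_0\rangle-t):\|x\|\leqslant R\}.$$
The functions $g$ such that $E(g)$ meets $U$ and $\operatorname{gap}(E(g),K)>0$ form a $\tau_S$-neighbourhood of $f$. For such a $g$, Corollary 2.1 gives $y$ with
$$g^*(y)<t-R\|y-y_0\|.$$
On the other hand, a point $(x_1,r_1)\in E(g)\cap U$ gives
$$g^*(y)\geqslant\langle x_1,y\rangle-r_1>t-c-b\|y-y_0\|.$$
Hence $\|y-y_0\|<\varepsilon$ and $g^*(y)<s$. This proves (b). By symmetry $\tau_J=\tau_S$ on $\Gamma_X(Y)$ as well, so (c) and (d) hold.

It remains to deduce (a) from (b) and from (d). Let $C\in\mathcal B(X)$, $P\in\mathcal B(Y)$ and $a<\inf_Ch_P$. Put $f=h_P$ and, for nonempty finite $F\subset P$ ordered by inclusion, put $f_F=h_F$. Then $E(f_F)\supset E(f)$, and the epigraphs of $f_F^*=i_{\operatorname{conv}F}$ increase with union $E(f^*)=E(i_P)$. Therefore $f_F\to f$ for $\tau_J$ and $f_F^*\to f^*$ for $\tau_S$. Under either hypothesis $f_F\to f$ for $\tau_S$.

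Since $f$ is Lipschitz, $\operatorname{gap}(E(f),C\times\{a\})>0$. So some $E(f_F)$ misses $C\times\{a\}$, that is, $h_F>a$ on $C$. By Kneser's theorem there is $y\in\operatorname{conv}F\subset P$ with $\inf_{x\in C}\langle x,y\rangle\geqslant a$. This gives (1). ∎

**Theorem 2.2.** *Let $X$, $Y$ be normed spaces in metric duality, one of them complete. Then $\tau_J=\tau_b$ on $\Gamma_Y(X)$ if and only if $(X,Y)$ is a minimax pair and $X$ has property $(I_\omega)$.*

PROOF: For the sufficiency it is enough, by Theorem 2.1, to check that $(I_\omega)$ implies $\tau_b=\tau_S$. Let $K\in\mathcal B(X\times\mathbb R)$ and $\operatorname{gap}(E(f),K)=0$. Choose $(x_n,r_n)\in K$ whose distances to $E(f)$ tend to $0$, with $r_n\to r$. Let $x$ belong to all the sets $\operatorname{cl}\operatorname{conv}\{x_k:k\geqslant n\}$. For every $(y,t)\in Y\times\mathbb R$,
$$\langle x,y\rangle+rt\leqslant\limsup_n\big(\langle x_n,y\rangle+r_nt\big)\leqslant\min\big(h_K(y,t),h_{E(f)}(y,t)\big).$$
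Thus $(x,r)\in K\cap E(f)$. So $\tau_b$ and $\tau_S$ have the same generating sets.

Conversely, let $\tau_J=\tau_b$. In the last part of the preceding proof we only needed some $E(f_F)$ to miss $C\times\{a\}$, so the pair is a minimax pair. Let $(C_n)_{n\geqslant1}$ be decreasing in $\mathcal B(X)$, and put
$$K=\operatorname{cl}\operatorname{conv}\bigcup_n\big(C_n\times\{-1/n\}\big).$$
The constant functions $-1/n$ converge to $0$ for $\tau_J$, and their epigraphs meet $K$. Hence the epigraph of $0$ meets $K$, necessarily at a point $(x,0)$.

Fix $n$ and $y\in Y$, and let $M=n\big(h_{C_1}(y)-h_{C_n}(y)\big)$. The inequality $\langle x',y\rangle+Mr'\leqslant h_{C_n}(y)$ holds on each $C_k\times\{-1/k\}$, hence on $K$. So $\langle x,y\rangle\leqslant h_{C_n}(y)$. It follows that $x\in\bigcap_nC_n$. ∎

For $X=Y^*$, with $Y$ any normed space, Theorem 2.2 gives the theorem of Azé and Penot. For $Y=X^*$, Theorem 2.1 gives the theorem of Beer.

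The slice topology is weaker than the bounded Hausdorff topology, so the same is true of $\tau_J$ under the hypotheses and conditions of Theorem 2.1. This comparison is stated in [**3**, Proposition 2.3] with no explicit restriction on the pair. Some restriction is needed.

EXAMPLE 2.1: Let $X=c_0\times\ell_1\times\mathbb R$ with the maximum norm and $Y=\ell_1\times c_0\times\mathbb R$ with the sum norm. Index the first factor by the pairs $(n,j)$ with $n\geqslant1$, $j\geqslant0$, and the second by those with $n,j\geqslant1$. Let
$$G=\{(u,v)\in c_0\times\ell_1:\ v_{n,j}=n(u_{n,j-1}-u_{n,j})\text{ for all }n,j\geqslant1\},$$
$$F=G\times\{0\},\qquad F_n=\{(u,v,u_{n,0}):(u,v)\in G\}.$$
These subspaces are $\sigma$-closed. On $G$ we have $nu_{n,0}=\sum_jv_{n,j}$, so $|u_{n,0}|\leqslant\|v\|_1/n$. Hence $i_{F_n}\to i_F$ for the bounded Hausdorff topology.

Let $(a,b,t)\in F_n^\perp$. Testing it with $u$ equal to $1$ on $\{(n,j):j<k\}$ and to $0$ elsewhere gives $\sum_{j<k}a_{n,j}+nb_{n,k}+t=0$. Letting $k\to\infty$ we get $|t|\leqslant\|a\|_1$. So the point $(0,0,1)\in F^\perp$ is at distance at least $1$ from every $F_n^\perp$, and $i_{F_n}$ does not converge to $i_F$ for $\tau_J$.

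## 3. THE STRUCTURE OF MINIMAX PAIRS

Call a $\kappa$-chain $(C_\alpha)$ in $X$ *$\rho$-remote* if for every $x\in X$ there is $\alpha$ with $d(x,C_\alpha)>\rho$. The following reduction is of the type used by Pol [**17**] for Corson's property (C).

**Lemma 3.1.** *If $X$ is complete and fails $(I_\kappa)$, then $B_X$ contains a $\rho$-remote $\kappa$-chain for some $\rho>0$.*

PROOF: Otherwise, by scaling, no $\kappa$-chain is $\rho$-remote for any $\rho>0$. Let $(C^0_\alpha)$ be a $\kappa$-chain. Inductively choose $x_k$ with $d(x_k,C_\alpha^{k-1})\leqslant2^{-k}$ for all $\alpha$, and define a $\kappa$-chain by $C^k_\alpha=C_\alpha^{k-1}\cap(x_k+2^{1-k}B_X)$. By completeness each set $\bigcap_kC^k_\alpha$ is a single point. This point lies in $\bigcap_kC_0^k$, so it does not depend on $\alpha$. It therefore belongs to every $C^0_\alpha$. ∎

**Theorem 3.1.** *Let $(X,Y)$ be a minimax pair of Banach spaces. For every infinite regular cardinal $\kappa$, at least one of $X$ and $Y$ has property $(I_\kappa)$.*

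PROOF: Suppose not. By Lemma 3.1 there are $\rho\in(0,1)$ and $\rho$-remote $\kappa$-chains $(C_\alpha)$ in $B_X$ and $(P_\alpha)$ in $B_Y$. Fix $\varepsilon>0$ such that
$$\varepsilon^2+2\varepsilon+12\varepsilon/\rho<\rho.\tag{4}$$

*Step 1: an increasing family in $X$.* The function $\psi=\inf_\alpha h_{P_\alpha}$ is sublinear and $1$-Lipschitz on $X$. The convex $\sigma$-closed sets
$$L_\alpha=\{x\in B_X:h_{P_\alpha}(x)\leqslant-\rho/2\}$$
increase with $\alpha$. We claim that $0$ belongs to $L:=\operatorname{cl}\bigcup_\alpha L_\alpha$.

It suffices to show that $(0,-\rho)$ is in the $\sigma$-closure of the convex set $\{(x,r):x\in B_X,\ \psi(x)<r\}$. If it is not, a separating functional must have a negative last coordinate. So there is $y\in Y$ with
$$\sup_{x\in B_X}\big(\langle x,y\rangle-\psi(x)\big)<\rho.$$
By Lemma 2.2(a) for the pair $(Y,X)$, we get $d(y,P_\alpha)<\rho$ for every $\alpha$. This contradicts remoteness and proves the claim.

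Discarding an initial segment, we may assume that every $L_\alpha$ is nonempty. Let $M=\sup_L\psi\geqslant0$ and choose $u\in L$ with $\psi(u)>M-\varepsilon$. The sets $Q_\alpha=\{y\in P_\alpha:\langle u,y\rangle\geqslant M-\varepsilon\}$ form a $\kappa$-chain. The function
$$\chi(x)=\sup_\alpha\,\inf_{y\in Q_\alpha}\langle x,y\rangle$$
is superlinear and $1$-Lipschitz, and
$$\chi(u)\geqslant M-\varepsilon,\qquad\chi(x+x')\leqslant\chi(x)+\psi(x')\quad(x,x'\in X).\tag{5}$$

*Step 2: we may assume that the oscillation of $\chi$ on $C_0$ is at most $\varepsilon^2$.* Let $(A_\alpha)$ be any $\kappa$-chain with $A_\alpha\subset C_\alpha$. It is $\rho$-remote. Put
$$m=\inf_\alpha\sup_{A_\alpha}\chi,\qquad m'=\sup_\alpha\inf_{A_\alpha}\chi,$$
and call $m-m'\geqslant0$ the *width* of the chain. Given $\theta>0$, choose $x_\xi\in A_\xi$ with $\chi(x_\xi)>m-\theta$, and let
$$A'_\alpha=\operatorname{cl}\operatorname{conv}\{x_\xi:\xi\geqslant\alpha\}\subset A_\alpha.$$

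Take $x\in A_0'$. Choose $\gamma>0$ with $d(x,A_\gamma)>\rho$ and $\inf_{A_\gamma}\chi>m'-\theta$, and let $H=\operatorname{cl}\operatorname{conv}\{x_\xi:\xi<\gamma\}$. Since $\kappa$ is regular, there is a single $\beta<\kappa$ such that $\langle x_\xi,y\rangle\geqslant m-\theta$ for all $\xi<\gamma$ and $y\in Q_\beta$. These inequalities pass to $H$, so $\chi\geqslant m-\theta$ on $H$.

By Lemma 2.2(b), $x$ is a norm limit of points $p=(1-s)z+sa$ with $z\in H$, $a\in A_\gamma$ and $s\in[0,1]$. When $p$ is close to $x$ we have $\rho<\|p-a\|\leqslant2(1-s)$. The concavity and continuity of $\chi$ then give
$$\chi(x)\geqslant m'+\tfrac\rho2(m-m')-\theta.$$
So the width of $(A'_\alpha)$ is at most $(1-\rho/2)(m-m')+\theta$. The infimum of the widths of all the chains $(A_\alpha)$ is therefore $0$. We replace $(C_\alpha)$ by a suitable tail of a chain of width less than $\varepsilon^2$.

*Step 3: the contradiction.* We use a diagonal set, as in Tamano's characterisation of paracompactness [**19**]. Let
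$$E=\operatorname{cl}\operatorname{conv}\bigcup_\alpha(C_\alpha+\varepsilon L_\alpha),\qquad F=C_0+\varepsilon u.$$
Both sets belong to $\mathcal B(X)$. For $l\in L_\alpha$ we have $\varepsilon(l-u)\in E-F$, so $0\in\operatorname{cl}(E-F)$. By Lemma 2.2(b) there are $c\in C_0$ and $e\in E$ with $\|c+\varepsilon u-e\|<\varepsilon^2$. Choose $\gamma$ with $d(c,C_\gamma)>\rho$. We have
$$E\subset\operatorname{cl}\operatorname{conv}\big(\operatorname{cl}(C_0+\varepsilon L_\gamma)\cup\operatorname{cl}(C_\gamma+\varepsilon L)\big).$$
Apply Lemma 2.2(b) to the convex hull and to the two sums. We obtain $s\in[0,1]$, $c'\in C_0$, $c''\in C_\gamma$, $l'\in L_\gamma$ and $l''\in L$ such that
$$\|c+\varepsilon u-\bar c-\varepsilon\bar l\,\|<\varepsilon^2,\qquad\text{where }\ \bar c=(1-s)c'+sc'',\quad\bar l=(1-s)l'+sl''.\tag{6}$$
From (5) and (6),
$$\chi(c)+\varepsilon(M-\varepsilon)\leqslant\chi(c+\varepsilon u)\leqslant\chi(\bar c)+\varepsilon\psi(\bar l\,)+\varepsilon^2.$$
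Since $c,\bar c\in C_0$, Step 2 gives $\psi(\bar l\,)\geqslant M-3\varepsilon$. But
$$\psi(\bar l\,)\leqslant-(1-s)\rho/2+sM\leqslant M-(1-s)\rho/2.$$
Hence $1-s\leqslant6\varepsilon/\rho$. By (6) and (4),
$$\|c-c''\|\leqslant\|c-\bar c\|+\|\bar c-c''\|\leqslant\varepsilon^2+2\varepsilon+2(1-s)<\rho.$$
This contradicts the choice of $\gamma$. ∎

Taking $\kappa=\omega$ and using Theorems 2.1 and 2.2, we get the following.

**Corollary 3.1.** *For Banach spaces $X$, $Y$ in metric duality, $\tau_J=\tau_S$ on $\Gamma_Y(X)$ if and only if $\tau_J=\tau_b$ on at least one of $\Gamma_Y(X)$ and $\Gamma_X(Y)$.*

In familiar classes of spaces, Theorem 3.1 leaves only the two classical cases. Recall that a Banach space is *weakly Lindelöf determined* if its dual ball is a Corson compact in the $w^*$-topology. Separable spaces and weakly compactly generated spaces are of this kind. Such a space is weakly Lindelöf, and in its dual ball every point of the $w^*$-closure of a set is the limit of a sequence from that set [**1**].

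**Corollary 3.2.** *Let $X$, $Y$ be Banach spaces in metric duality. Assume either that one of them is weakly Lindelöf determined, or that they are Banach function spaces over a $\sigma$-finite measure, each the associate space of the other. Then $\tau_J=\tau_S$ if and only if $X=Y^*$ or $Y=X^*$.*

PROOF: Only the necessity needs proof. By Theorems 2.1 and 3.1, one of the two spaces has $(I_\omega)$.

Let $Y$ be weakly Lindelöf determined. Suppose first that $X$ has $(I_\omega)$. Any $\eta\in B_{Y^*}$ is the $w^*$-limit of a sequence $(x_n)$ in $B_X$. A common point of the sets $\operatorname{cl}\operatorname{conv}\{x_k:k\geqslant n\}$ must equal $\eta$, so $X=Y^*$.

Suppose now that $Y$ has $(I_\omega)$, and let $\varphi\in B_{X^*}$. The sets $\{y\in B_Y:\langle x,y\rangle\leqslant\varphi(x)+\varepsilon\}$, with $x\in X$ and $\varepsilon>0$, have the finite intersection property. By $(I_\omega)$ and the Lindelöf property they have a common point, which equals $\varphi$. So $Y=X^*$.

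For function spaces we may assume by symmetry that $X$ has $(I_\omega)$. Suppose that $y_n\downarrow0$ almost everywhere and $\|y_n\|>\delta>0$. The sets $\{x\in B_X:\langle x,y_k\rangle\geqslant\delta\text{ for }k\leqslant n\}$ form an $\omega$-chain, whose intersection is empty by dominated convergence. This is impossible. So the norm of $Y$ is order continuous, and $Y^*$ is its associate space $X$ [**9**, Chapter 1]. ∎

For Orlicz spaces, Gao, Leung and Xanthos [**11**] found the same alternative to govern the Krein-Šmulian property.

## 4. PAIRS IN WHICH NEITHER BALL IS COMPACT

We do not prove a converse of Theorem 3.1 in general. The next result gives a sufficient condition for the identifications, which Theorem 3.1 shows to be necessary under a restriction on the density.

**Theorem 4.1.** *Let $X$, $Y$ be Banach spaces in metric duality and let $\lambda$ be an infinite cardinal. Assume that every bounded subset of $X$ of cardinality at most $\lambda$ is relatively compact for $\sigma$. Consider the condition*

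$(L_\lambda)$ *every subfamily of $\mathcal B(Y)$ with empty intersection contains at most $\lambda$ sets whose intersection is already empty.*

*If $(L_\lambda)$ holds, then $\tau_J=\tau_S=\tau_b$ on $\Gamma_Y(X)$. Conversely, if $X\neq Y^*$, the density of $Y$ is at most $\lambda^+$ and $\tau_J=\tau_S$, then $(L_\lambda)$ holds.*

PROOF: Bounded sequences in $X$ have $\sigma$-cluster points, so $X$ has $(I_\omega)$. Assume $(L_\lambda)$. Let $C\in\mathcal B(X)$ and $P\in\mathcal B(Y)$, and let $a$ exceed the right side of (1). The sets $\{y\in P:\langle x,y\rangle\geqslant a\}$, for $x\in C$, have empty intersection. The same is then true when $x$ runs over some $A\subset C$ of cardinality at most $\lambda$.

The set $C'=\operatorname{cl}\operatorname{conv}A$ is the closure of the rational convex combinations of $A$, so it is compact. Kneser's theorem gives
$$\inf_Ch_P\leqslant\min_{C'}h_P=\sup_{y\in P}\min_{x\in C'}\langle x,y\rangle\leqslant a.$$
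Thus the pair is a minimax pair, and Theorems 2.1 and 2.2 apply.

For the converse, let $\kappa=\lambda^+$, let $(y_\beta)_{\beta<\kappa}$ be dense in $Y$, and let $\eta\in B_{Y^*}\setminus X$. Put
$$C_\alpha=\{x\in B_X:\langle x,y_\beta\rangle=\langle\eta,y_\beta\rangle\text{ for all }\beta<\alpha\}.$$
For each finite $F\subset\alpha$ and each $n$, some point of $B_X$ satisfies the equations indexed by $F$ to within $1/n$. These points form a net with at most $\lambda$ terms, and a cluster point belongs to $C_\alpha$. So $(C_\alpha)$ is a $\kappa$-chain with empty intersection. By Theorems 2.1 and 3.1, $Y$ has $(I_\kappa)$.

The norm topology of $Y$ has a base of cardinality at most $\kappa$. Hence a subfamily of $\mathcal B(Y)$ with empty intersection contains a family $(P_\beta)_{\beta<\kappa}$ with empty intersection. By $(I_\kappa)$, some $\bigcap_{\beta\leqslant\alpha}P_\beta$ with $\alpha<\kappa$ is empty. ∎

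Following Kubiś [**15**], a *$1$-projectional skeleton* on a Banach space $Y$ is a family $(Q_s)$ of projections of norm at most one with separable ranges, indexed by a directed set, such that:

(i) $Y=\bigcup_sQ_sY$, and $Q_sQ_t=Q_tQ_s=Q_s$ for $s\leqslant t$;

(ii) every increasing sequence $(s_n)$ has a supremum $s$, and $\bigcup_nQ_{s_n}Y$ is norm dense in $Q_sY$.

The *induced subspace* is $X=\bigcup_sQ_s^*Y^*$. It is in metric duality with $Y$, because $\langle\eta,y\rangle=\langle Q_s^*\eta,y\rangle$ for $y\in Q_sY$. Every countable set of indices has an upper bound, so every countable subset of $X$ lies in some $Q_s^*Y^*$. The balls of this subspace are $w^*$-compact and metrisable. Thus $X$ is complete, and its bounded countable subsets have compact metrisable $\sigma$-closures.

The following fact is known (see [**13**, Sections 3 and 4]). We include the short argument.

**Lemma 4.1.** *If $X$ is induced by a $1$-projectional skeleton on $Y$, then $(Y,\sigma)$ is Lindelöf.*

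PROOF: Let $\mathcal U$ be a cover by basic $\sigma$-open sets. Each $U\in\mathcal U$ is defined by finitely many elements of $X$, so $Q_s^{-1}(U)=U$ for all $s$ beyond some index $s(U)$. For $w\in Y$ let $r(w)$ be the supremum of the radii $r\leqslant1$ for which the open ball of centre $w$ and radius $r$ lies in a member of $\mathcal U$. The function $r$ is positive and $1$-Lipschitz. Choose $U_w\in\mathcal U$ containing the open ball of centre $w$ and radius $r(w)/2$.

Construct an increasing sequence $(s_n)$ and countable dense sets $D_n\subset Q_{s_n}Y$ such that $s_{n+1}\geqslant s(U_w)$ for all $w\in D_n$. Let $s=\sup_ns_n$ and $D=\bigcup_nD_n$. For any $z\in Y$, (ii) gives $w\in D$ with $\|Q_sz-w\|<r(w)/2$. Then $Q_sz\in U_w$, hence $z\in U_w$. ∎

Let $\tau_c$ be defined as $\tau_M$, but with the $\sigma$-closed countably compact sets in place of the compact sets.

**Theorem 4.2.** *Let $X$ be the subspace induced by a $1$-projectional skeleton on a Banach space $Y$.*

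(a) *On $\Gamma_Y(X)$ one has $\tau_J=\tau_S=\tau_b=\tau_c$.*

(b) *A sequence $(f_n)$ converges to $f$ for $\tau_J$ if and only if it does so for $\tau_M$. This holds if and only if it converges in the sense of Mosco, that is, $f_n\to f$ for $\tau^-$ and $\liminf_kf_{n_k}(x_k)\geqslant f(x)$ whenever $n_k\uparrow\infty$ and $x_k\to x$ for $\sigma$.*

(c) *If $X\neq Y^*$, in particular if $Y$ is not weakly Lindelöf, then neither space is the dual of the other.*

PROOF: (a) Lemma 4.1 and Theorem 4.1, with $\lambda=\aleph_0$, give $\tau_J=\tau_S=\tau_b$. A $\sigma$-closed subset of $X\times\mathbb R$ is countably compact if and only if it is bounded, by the remarks above and the uniform boundedness principle. So $\tau_b\subset\tau_c$.

Let $K$ be nonempty, bounded, $\sigma$-closed and disjoint from $E(f)$. Put $G=\{(y,t):f^*(y)<t\}$. For $(y,t)\in G$ the half-space
$$H_{y,t}=\{(x,r):\langle x,y\rangle-r\geqslant t\}$$
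misses $E(f)$. It suffices to cover $K$ by finitely many of these half-spaces. Their intersections with a ball containing $K$ then define a $\tau_b$-neighbourhood of $f$ whose members have epigraphs missing $K$.

Suppose there is no such finite cover. Then for each $n$ the $\sigma$-open sets
$$\{(y_j,t_j)_{j\leqslant n}:\langle x,y_j\rangle-r<t_j\text{ for all }j\},\qquad(x,r)\in K,$$
cover $G^n$. The space $(Y\times\mathbb R)^n$ carries the product skeleton, with induced subspace $(X\times\mathbb R)^n$, so it is Lindelöf by Lemma 4.1. Its $F_\sigma$ subset $G^n$ is Lindelöf too. Hence there is a countable $K_0\subset K$ which is not covered by finitely many $H_{y,t}$.

The set $\operatorname{cl}K_0\subset K$ is compact. By the finite intersection property it contains a point $(x,r)$ with $\langle x,y\rangle-r\leqslant t$ for all $(y,t)\in G$. This means that $f(x)\leqslant r$, a contradiction.

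(b) By (a), convergence for $\tau_J$ implies convergence for $\tau_M$. Assume the latter, and suppose that $x_k\to x$ for $\sigma$ while $f_{n_k}(x_k)\leqslant r<f(x)$ for all $k$. For large $k_0$ the compact set $\{(x_k,r):k\geqslant k_0\}\cup\{(x,r)\}$ misses $E(f)$, yet it meets infinitely many $E(f_n)$. This is impossible, so Mosco convergence holds.

Finally, assume Mosco convergence, and let $K\in\mathcal B(X\times\mathbb R)$ meet infinitely many $E(f_n)$. As $K$ is sequentially compact for $\sigma$, it meets $E(f)$. So $f_n\to f$ for $\tau_b=\tau_J$.

(c) If $X=Y^*$, then $Y$ is weakly Lindelöf by Lemma 4.1. If $Y=X^*$, then $B_X$ is weakly sequentially compact, so $X$ is reflexive and $X=Y^*$. ∎

EXAMPLE 4.1: Let $Y=\ell_1(\Lambda)$ with $\Lambda$ uncountable. The coordinate projections onto countable subsets form a $1$-projectional skeleton, and $X$ is the space of bounded functions with countable support. Similarly, on $Y=C[0,\omega_1]$ the projections $Q_\alpha y(\beta)=y(\min(\alpha,\beta))$, for $\alpha<\omega_1$, induce the space $X$ of measures which do not charge the point $\omega_1$. In both cases $X\neq Y^*$, so Theorem 4.2 applies with neither ball compact. Many other spaces with such skeletons are described in [**13**, **15**].

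Condition $(L_\lambda)$ cannot be dropped from Theorem 4.1. Take $Y=\ell_1(\omega_1)$, and enlarge the space of bounded countably supported functions by the constants. Bounded countable subsets of the resulting space $X$ are still relatively compact for $\sigma$, and $X\neq Y^*$. But the sets
$$P_\alpha=\Big\{y\in B_Y:\ y_\beta=0\text{ for }\beta<\alpha,\ \sum_\beta y_\beta=1\Big\}\qquad(\alpha<\omega_1)$$
now form an $\omega_1$-chain with empty intersection. By Theorems 4.1, 2.1 and 2.2, the Joly topology of this pair is neither $\tau_S$ nor $\tau_b$.
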